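\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\SF}{\texttt{SympFlow}}
\DeclareMathOperator{\diag}{diag}

\title{Symplectic Neural Flows Without Energy Drift\\ on Energy Surfaces of Arbitrary Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \SF{} is a neural network made of explicit symplectic shears. Such networks approximate every Hamiltonian flow on a compact time interval, but the known bound on their energy error grows linearly when they are iterated. We strengthen the approximation theorem. Around any finite family of compact regular energy bands, the network can be chosen to be the \emph{exact} flow of a \emph{time-independent} Hamiltonian arbitrarily close to the target. There is no restriction on the dimension, the topology of the energy surfaces, or the dynamics on them. As a consequence, for every $C^2$ Hamiltonian with compact energy levels, one finite network approximates the flow and keeps the energy error below a given tolerance for all time and for every initial condition in a given compact set. The results hold for a class of smooth sigmoid activations that contains arbitrarily small modifications of $\tanh$.
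\end{abstract}

\section{Introduction}
A common way to simulate a Hamiltonian system with a neural network is to learn its flow over a short time interval and then iterate. Small errors can accumulate in this process, and a drift in the energy is one of their most visible effects. Making the network symplectic reduces the drift in practice, but does not exclude it.

Canizares, Murari, Sch\"onlieb, Sherry and Shumaylov \cite{sympflow} introduced the \SF{} architecture. They proved that it approximates the flow of any $C^2$ Hamiltonian uniformly on $[0,\Delta t]\times\Omega$, when $\Omega$ is compact and forward invariant \cite[Theorem 1]{sympflow}. The approximating network is the flow of a time-dependent Hamiltonian, so it need not conserve anything. Their bound on the energy error is linear in time, and it assumes that the network also leaves $\Omega$ invariant \cite[Theorem 2]{sympflow}. They leave a sharper analysis of the energy as an open direction.

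We show that the approximating network can be made exactly autonomous away from the critical energy levels. It then has invariant hypersurfaces close to any prescribed regular energy surfaces. These confine every orbit, including those that pass near equilibria, and give an energy bound that does not depend on time.

\subsection{Outline of the paper}
Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:method} fixes the architecture and the activation function, and Section~\ref{sec:theory} states the two theorems. Section~\ref{sec:conclusions} lists what remains open. All proofs are in the appendices.

\subsection{Related Work}\label{sec:related}
\paragraph{Universality of shear networks}
Turaev \cite{turaev} proved that compositions of H\'enon-like maps approximate symplectic maps; see \cite{janik} for a correction to the proof. This underlies the universality of SympNets \cite{sympnets} and of \SF{}. Berger and Turaev \cite{berger} obtained density of position and momentum shears in the smooth and analytic topologies, also for families of maps. Related theorems cover more general layers \cite{tapley} and conformally symplectic flows \cite{xu}. These results control the error over a bounded time and provide no conserved quantity.

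\paragraph{Long-time energy behavior}
For analytic systems, backward error analysis shows that symplectic integrators nearly conserve energy over exponentially long times \cite{benettin,hlw}. For integrable systems, KAM theory gives a bound for all time on a Cantor set of initial conditions \cite{ding}. He \cite{he} obtains networks with an exactly conserved Hamiltonian by conjugating one integrable layer, and notes that they can represent only integrable dynamics. Ge and Marsden \cite{ge} showed that, in the absence of other first integrals, a symplectic method conserving a Hamiltonian must be its exact flow up to a change of time. This indicates what has to be built: a Hamiltonian near the target, possibly chaotic, whose exact flow is a finite composition of shears.

\paragraph{Borrowed techniques}
The commutator argument in Step 2 of our proof is the displacement trick from the theory of diffeomorphism groups; see \cite{bip}. Step 3 uses Moser's path method \cite{moser} to modify a flow inside a flow box, in the spirit of Wilson's plugs \cite{wilson}. The maps in Lemma~\ref{lem:forms} are cotangent lifts of the shears and overshears of Anders\'en--Lempert theory \cite{al}.

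\subsection{Main contributions}
\begin{itemize}
\item Theorem~\ref{thm:main} adds to \cite[Theorem 1]{sympflow} that the network is an exact autonomous flow on any prescribed compact regular energy bands.
\item Theorem~\ref{thm:energy} gives an arbitrarily small energy error for all time. Only compactness of the energy levels is required, so multiple wells, saddles and chaotic motion are allowed.
\item The main ingredient is Proposition~\ref{prop:flat}: every closed hypersurface of $\R^{2d}$, whatever its topology, is isotopic to a level set of a function that shears locally turn into a coordinate.
\end{itemize}

\section{Methodology}\label{sec:method}
We write $x=(q,p)\in\R^{2d}$ and $X_H=(\nabla_pH,-\nabla_qH)$. The flow of $X_H$ from time $0$ to time $t$ is $\phi_{H,t}$. Smooth means $C^\infty$, and $B_R$ is the closed ball of radius $R$ about the origin.

\subsection{The \SF{} architecture}
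A \SF{} $\bar\psi_t$, $t\in[0,\Delta t]$, is a finite alternating composition of the maps
\begin{align*}
(q,p)&\mapsto\bigl(q,\;p-\nabla_qV(t,q)+\nabla_qV(0,q)\bigr),\\
(q,p)&\mapsto\bigl(q+\nabla_pV(t,p)-\nabla_pV(0,p),\;p\bigr).
\end{align*}
Each factor has its own potential $V$, a multilayer perceptron (MLP) with activation $\sigma$ and affine output. Zero potentials are allowed, so alternation is no restriction. As in \cite{sympflow}, long-time predictions are given by
\[
\psi_t=\bar\psi_{t-n\Delta t}\circ(\bar\psi_{\Delta t})^n,\qquad n=\lfloor t/\Delta t\rfloor .
\]

\subsection{The activation function}
\begin{definition}
A smooth nondecreasing function $\sigma:\R\to\R$ is \emph{admissible} if it is constant near $-\infty$ and near $+\infty$ and, for each $\varphi\in\{\mathrm{id},\exp,\log\}$, it has the form $a_1+a_2\varphi(a_3z+a_4)$, with $a_2a_3\neq0$, on some open interval.
\end{definition}
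Changing $\tanh$ on its tails and on three short intervals gives admissible functions that are uniformly as close to it as desired. We fix one admissible $\sigma$ throughout. It does not depend on the dimension, the Hamiltonian or the accuracy.

\subsection{Energy bands}
\begin{definition}
A \emph{regular band} of $H:\R^{2d}\to\R$ is a compact connected component of $H^{-1}([E_1,E_2])$, $E_1\le E_2$, that contains no critical point of $H$.
\end{definition}
The normalized gradient flow identifies a regular band with $\Sigma\times[E_1,E_2]$, for a closed connected hypersurface $\Sigma$. It also shows that the interval can always be slightly enlarged.

\section{Theoretical analysis}\label{sec:theory}
\begin{thm}[Universal approximation by exact autonomous flows]\label{thm:main}
Let $r\ge2$ and $H\in C^r(\R\times\R^{2d})$. Let $\Omega$ be a compact set from which the solutions exist on $[0,\Delta t]$. Let $\B$ be a finite, possibly empty, union of disjoint regular bands of $H(0,\cdot)$, and suppose that $H$ is independent of $t$ near $\B$. For every $\varepsilon>0$ there are a \SF{} $\bar\psi$, a compact neighborhood $\widetilde\B$ of $\B$ and a smooth function $\widetilde H:\R^{2d}\to\R$ such that:
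\begin{enumerate}
\item[(i)] $\sup_{t\in[0,\Delta t]}\|\bar\psi_t-\phi_{H,t}\|_{C^{r-1}(\Omega)}<\varepsilon$;
\item[(ii)] $\|\widetilde H-H\|_{C^r(\widetilde\B)}<\varepsilon$, the set $\widetilde\B$ is invariant under the flow of $\widetilde H$, and
\[
\bar\psi_t=\phi_{\widetilde H,a(t)}\quad\text{on }\widetilde\B,\qquad t\in[0,\Delta t],
\]
where $0\le a(t)\le t$, and $a(t)=t$ for $t\ge\min\{\varepsilon,\Delta t\}$.
\end{enumerate}
In particular, on $\widetilde\B$ one has $\psi_{n\Delta t}=\phi_{\widetilde H,n\Delta t}$ for all $n\in\mathbb N$, and $\widetilde H\circ\psi_t=\widetilde H$ for all $t\geq0$.
\end{thm}
For admissible activations, the case $\B=\emptyset$ contains \cite[Theorem 1]{sympflow}. Part (i) alone is close to the results of \cite{berger}. The new content is that (ii) holds for the same network.

\begin{proof}[Outline of the proof]
Call a function \emph{solvable} if, near each point, some composition of shears turns it into a potential depending only on $p$. Call it \emph{flat} if this potential is $p_1$.
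\begin{enumerate}
\item Approximate arbitrary Hamiltonians by sums of solvable ones with controlled supports.
\item Show that the flow of a solvable function is exactly a finite composition of shears.
\item Show that approximability by flat functions survives any deformation of a regular band.
\item Construct a flat hypersurface in every isotopy class, by induction on $d$.
\item Replace $H$ by a flat function near $\B$, and apply a splitting method to the remainder.
\end{enumerate}
Appendix~\ref{app:main} carries out these steps.
\end{proof}

The invariant bands cannot be crossed by any orbit of the network. This gives the next result, proved in Appendix~\ref{app:energy}.

\begin{thm}[Energy estimate for all time]\label{thm:energy}
Let $H\in C^2(\R^{2d})$, and let $\Omega$ be a compact set each of whose points lies on a compact connected component of its level set. For all $\Delta t,\varepsilon>0$ there is a \SF{} such that
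\[
\sup_{t\in[0,\Delta t]}\|\bar\psi_t-\phi_{H,t}\|_{C^1(\Omega)}<\varepsilon,
\qquad
\sup_{t\ge0,\ x\in\Omega}|H(\psi_t(x))-H(x)|<\varepsilon,
\]
and $\bigcup_{t\ge0}\psi_t(\Omega)$ is bounded.
\end{thm}
If $H(x)\to\infty$ as $|x|\to\infty$, every compact set $\Omega$ qualifies. No invariance under the network is assumed.

\begin{remark}
The short initial interval on which $a(t)\neq t$ is unavoidable in general. At $t=0$ all layers are the identity, so $\partial_t\bar\psi_t|_{t=0}$ has a separable Hamiltonian. This is the obstruction observed for time-adaptive SympNets in \cite{janik}.
\end{remark}

\section{Conclusions and further work}\label{sec:conclusions}
Finite shear networks can approximate any Hamiltonian system with compact energy levels while having no energy drift. This is an existence result in exact arithmetic. We give no bound on the size of the network and do not claim that training finds it.

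Two further questions are left open. The first is whether the network can also be exactly autonomous across critical levels, where we only confine the energy. The second concerns the activation. Our proof uses exact cutoffs, exponentials and logarithms, and does not apply to $\tanh$ itself.

\appendix

\section{Proof of the energy estimate}\label{app:energy}
\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Let $x\in\Omega$ and $c=H(x)$. The component of $H^{-1}(c)$ through $x$ is compact, so it has a bounded open neighborhood $U$ whose boundary misses $H^{-1}(c)$. Choose $0<\eta<\varepsilon/10$ with $|H-c|>4\eta$ on $\partial U$. Finitely many of the resulting sets $U_i\cap\{|H-c_i|<\eta_i\}$ cover $\Omega$.

Take a smooth $H'$ with $\|H'-H\|_{C^2(\R^{2d})}<\min_i\eta_i$, so close to $H$ that the two flows differ by less than $\varepsilon/2$ in $C^1(\Omega)$ on $[0,\Delta t]$. By Sard's theorem, $H'$ has pairwise distinct regular values $c_i^\pm$ with $2\eta_i<\pm(c_i^\pm-c_i)<3\eta_i$. Since $|H'-c_i|>3\eta_i$ on $\partial U_i$, the set
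\[
\B=\bigcup_{i,\pm}U_i\cap\{H'=c_i^\pm\}
\]
is a finite union of disjoint regular bands. Apply Theorem~\ref{thm:main} to $H'$ and $\B$ with accuracy $\varepsilon/10$. This gives the first estimate.

Each $\psi_t$ is a bijection of $\R^{2d}$ that maps $\widetilde\B$ onto itself. If $x\in\widetilde\B$, its orbit stays there and conserves $\widetilde H$, so $H$ varies by at most $4\varepsilon/10$. If $x\in\Omega\setminus\widetilde\B$, the continuous curve $t\mapsto\psi_t(x)$ never meets $\B$. It starts in one of the sets $U_i\cap\{c_i^-<H'<c_i^+\}$, whose boundary lies in $\B$, and therefore stays in it. Hence $H$ varies by less than $5\eta_i<\varepsilon/2$. All these orbits lie in the bounded set $\widetilde\B\cup\bigcup_iU_i$.
\end{proof}

\section{Background on potentials and shears}
Let $\A$ be the class of smooth functions, on open subsets of Euclidean spaces, that agree with an MLP near each point. After affine changes of input and output, $\sigma$ becomes a nondecreasing function $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

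\begin{lemma}\label{lem:class}
The class $\A$ contains $\beta$, $\exp$, $\log$ and the polynomials. It is closed under sums, products and compositions. A function in $\A$ defined on $\R^n$ agrees with a single MLP on any given compact set.
\end{lemma}
\begin{proof}
The affine piece of $\sigma$ lets a layer copy any bounded input. On compact sets, MLPs can therefore be given equal depth, added and composed. The other two pieces and the functional equations give $\exp$ and $\log$ near every point. The identity $(1+x)(1+y)=\exp(\log(1+x)+\log(1+y))$ gives $xy$ near the origin, and homogeneity gives it on every compact set. Finally, products of the functions $\beta(z_i/\ell-j)-\beta(z_i/\ell-j-1)$ form arbitrarily fine partitions of unity, which patch local MLPs into one.
\end{proof}
In particular, cutoff functions can be taken in $\A$, and a germ in $\A$ extends to a function in $\A$ on the whole space.

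A \emph{shear} is the time-one map of a Hamiltonian $V(q)$ or $V(p)$ with $V\in\A$. A \emph{word} is a finite composition of shears. A \emph{local word} is a diffeomorphism between open sets that agrees with a word near each point.

Words form a group, which is preserved under conjugation by dilations and contains the affine symplectic maps \cite{triangular}. A word in some of the pairs $(q_i,p_i)$, extended by the identity, is a word. If a Hamiltonian in $\A$ depends on at most one variable from each pair, its flow consists of words, since quarter turns in the coordinate planes make it a function of $p$.

\begin{definition}
A smooth function $f$ is \emph{solvable at $x$} if $f=V\circ p\circ g$ near $x$, for a word $g$ and some $V\in\A$. It is \emph{solvable} if this holds at every point. It is \emph{flat at $x$} if $f=p_1\circ g$ near $x$ for a word $g$.
\end{definition}
Both properties are open in $x$, and are preserved by precomposition with local words and dilations. If $f$ is flat, then $\alpha f+c$ is flat for $\alpha\ne0$, and $\chi\circ f$ is solvable for $\chi\in\A$. If $f$ is solvable at $x$, then near $x$ and for small $|\tau|$,
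\begin{equation}\label{eq:local}
\phi_{f,\tau}=g^{-1}\circ\phi_{V(p),\tau}\circ g .
\end{equation}
By composing short steps, the flow of $f$ is a local word along every compact orbit segment on which $f$ is solvable.

We use the Morse lemma, the isotopy extension theorem, and the uniqueness of tubular neighborhoods and of embedded discs, all as in \cite{hirsch}. Isotopies of hypersurfaces are ambient and compactly supported. If $0$ is a regular value along a smooth path of functions whose zeros stay in a compact set, then the zero sets are isotopic.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Step 1: Approximation with solvable Hamiltonians}
Let $\varrho(z)=\frac{\mathrm d}{\mathrm dz}\bigl(\beta(z)z^2/2\bigr)$. Then $\varrho\geq0$, $\varrho(z)=0$ for $z\le0$, and $\varrho(z)=z$ for $z\ge1$. Put $C_0=\max_{[0,1]}\varrho$ and, for $L\ge0$, define the planar function
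\[
v_L(q,p)=\varrho(|q|-L)+\varrho(|p|).
\]
Where $v_L>2C_0$, one of the two terms is locally affine with slope $\pm1$, and the other has a primitive in $\A$. Hence $v_L$ is flat there. Set
\[
b_L(x)=\beta\bigl(2C_0+2-v_L(q_1,p_1)\bigr)\prod_{i=2}^d\beta\bigl(2C_0+2-v_0(q_i,p_i)\bigr).
\]
Near any point, each factor is either constant or a function in $\A$ of a flat planar function. Thus $b_L$ is solvable. It is nonnegative and $b_L(0)=1$. Writing $x=(q_1,z)$, it is supported in $\{|q_1|\le L+C,\ |z|\le C\}$, with $C$ independent of $L$. For $|q_1|\le L$ it equals a fixed function $\bar b(z)$.

\begin{lemma}\label{lem:dense}
Let $K_s$, $0\le s\le T$, be a continuous family in $C^k$, supported in a compact subset of an open set $U$. Then $K_s$ can be approximated in $C^k$, uniformly in $s$, by finite sums
\begin{equation}\label{eq:sum}
\sum_jc_j(s)K^j,
\end{equation}
where the $c_j$ are polynomials and the $K^j$ are solvable and compactly supported in $U$.
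\end{lemma}
\begin{proof}
Mollify $K_s$ with a normalized small dilate of $b_0$, replace the convolution by a Riemann sum, and approximate its coefficients by polynomials in $s$.
\end{proof}

We combine this with two standard facts. For $k\geq2$, convergence in $C^k$ of compactly supported Hamiltonians implies convergence in $C^{k-1}$ of their flows. Moreover, the Lie--Trotter products
\begin{equation}\label{eq:trotter}
\Pi_N(t)=\prod_{n=0}^{N-1}\prod_j\phi_{K^j,\;(t/N)c_j(nt/N)},
\end{equation}
with larger $n$ applied later, converge to the flow of \eqref{eq:sum} in every $C^k$, uniformly in $t$. Their intermediate points stay within $O(1/N)$ of the exact trajectories. This is the convergence theorem for one-step methods, applied to the equation together with its variational equations.

\subsection*{Step 2: Exact realization of solvable flows}
\begin{lemma}\label{lem:exact}
Let $K$ be solvable and supported in $B_R$. There are $\tau_0>0$ and a finite composition $W(\tau,\lambda)$ of shears, each with a potential $\tau V$ or $\lambda V$ for a fixed $V\in\A$, such that
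\[
W(0,\lambda)=\mathrm{id}\quad\text{for all }\lambda,\qquad W(\tau,1)=\phi_{K,\tau}\ \text{ on }B_R\quad\text{for }|\tau|\le\tau_0 .
\]
\end{lemma}
\begin{proof}
By compactness there are $\ell,\tau_0>0$ such that, on each set of diameter less than $\ell$, a single formula \eqref{eq:local} gives $\phi_{K,\tau}$ for all $|\tau|\le\tau_0$.

We first construct a word $T=T_M\cdots T_1$ with $T(B_R)\cap B_R=\emptyset$, where each $T_i$ is a word whose support has diameter less than $\ell$. Take finite families $V_i(q)$ and $U_j(p)$ in $\A$, with supports of diameter less than $\ell/3$, that sum to $q_1$ and to $p_1^2/2$ on $B_{10R}$. The commutator of the shears with potentials $\eta V_i$ and $\eta U_j$ is supported within $O(\eta)$ of $\operatorname{supp}V_i\times\operatorname{supp}U_j$. Taken in the appropriate order, it equals $\mathrm{id}+\eta^2X_{\nabla V_i\cdot\nabla U_j}+O(\eta^3)$. The product over all $i,j$ is therefore $\mathrm{id}+\eta^2X_{p_1}+O(\eta^3)$ on $B_{9R}$. Its $\lceil3R/\eta^2\rceil$-th power translates $B_R$ by $3R$, up to an error $O(\eta)$. For small $\eta$ this power is the required $T$.

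Write $\phi=\phi_{K,\tau}$, and let $w_i=g_i^{-1}\phi_{V^i(p),\tau}\,g_i$ be the formula for $\phi$ on the support of $T_i$. The conjugate of $T_i$ by a bijection depends only on the restriction of the bijection to that support. Hence $\phi T_i\phi^{-1}=w_iT_iw_i^{-1}$ everywhere, and
\[
\phi\,T\phi^{-1}T^{-1}=(w_MT_Mw_M^{-1})\cdots(w_1T_1w_1^{-1})\,T_1^{-1}\cdots T_M^{-1}.
\]
The left side equals $\phi$ on $B_R$, because $T\phi^{-1}T^{-1}$ is supported in $T(B_R)$. Define $W(\tau,\lambda)$ as the right side, with all potentials in the $g_i^{\pm1}$ and $T_i^{\pm1}$ multiplied by $\lambda$. When $\tau=0$, its factors cancel.
\end{proof}

\subsection*{Step 3: Deformation of flat functions}
Fix a compact interval $I$. A smooth function $f$ on $\R^{2d}$ is \emph{$I$-flat} if it is flat at every point of $f^{-1}(I)$. Let $\mathcal F$ be the set of smooth functions that are limits of $I$-flat functions in the uniform $C^r$ distance.

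\begin{lemma}\label{lem:box}
There is $\delta_0=\delta_0(d)>0$ with the following property. Let $f$ be $I$-flat and let $h$ be smooth and supported in $B_1$. If $\|f-p_1\|_{C^2(B_{40})}<\delta_0$ and $\|h\|_{C^2}<\delta_0$, then $f+h\in\mathcal F$.
\end{lemma}
\begin{proof}
Write $x=(q_1,z)$, $f_s=f+sh$ for $s\in[0,1]$, and $Y=\{|q_1|\le25,\ |z|\le10\}$. For small $\delta_0$, the orbits of $X_{f_s}$ in $Y$ are nearly parallel to the $q_1$-axis and have speed close to one.

\emph{A smooth conjugacy.} Integrating $h$ along these orbits gives a solution of $\mathrm dK_s(X_{f_s})=h$ that vanishes for $q_1\le-1$ and for $|z|\ge2$. Cut it off in $20\le q_1\le21$, and keep the name $K_s$. Since $\|K_s\|_{C^1}=O(\delta_0)$, its flow $\kappa_s$ moves points by less than $1/2$. For $q_1\le20$ we have $\partial_sf_s+\mathrm df_s(X_{K_s})=h-\mathrm dK_s(X_{f_s})=0$. Therefore
\begin{equation}\label{eq:conj}
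f+h=f\circ\kappa_1^{-1}\quad\text{on }\{q_1\le18\}.
\end{equation}
On $\{1<q_1<20\}$, the function $K_s$ is a first integral of $X_f$, and so $X_{K_s}$ preserves $f$ there.

\emph{Solvable first integrals.} Let $I_j$ be the closed $j\eta$-neighborhood of $I$, with $\eta>0$ so small that $f$ is flat on $Y\cap f^{-1}(I_5)$. Put $P_j=\{|q_1-10|\le j,\ f\in I_j\}$. We claim that $K_s$ can be approximated in $C^{r+1}$ by sums \eqref{eq:sum} whose terms are supported in $Y$ and are first integrals of $X_f$ on $P_3$.

Consider an orbit through $P_4\cap\{|z|\le2\}$, and let $x_0$ be its point with $q_1=10$. Write $f=p_1\circ g$ near $x_0$, with $g(x_0)=(0,z_0)$. For a small neighborhood $O$ of $z_0$, the map
\[
\Gamma(t,z)=\phi_{f,t}\bigl(g^{-1}(0,z)\bigr),\qquad |t|<8,\ z\in O,
\]
is an embedding, and $f\circ\Gamma=p_1$. It is a local word, since it equals $\phi_{f,t_0}(g^{-1}(t-t_0,z))$ near $t=t_0$. The points of this tube with $|q_1-10|\le5$ have $|t|<6$.

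Take finitely many such tubes covering $P_4\cap\{|z|\le2\}$. A partition of unity on $\{q_1=10\}$, extended to be constant along orbits, writes $K_s$ near $P_4$ as a sum of first integrals, one for each tube. In the chart $\Gamma$, each of them is a compactly supported function of $z\in O$. As in Lemma~\ref{lem:dense}, approximate it by a combination of functions $\bar b((z-z_i)/\nu)$ with $\nu$ small. Replace these by $b_{6/\nu}\bigl((t,z-z_i)/\nu\bigr)$, which are solvable, agree with them for $|t|\le6$, and are compactly supported in the chart.

This gives a sum $K_s'$ of the required kind that is $C^{r+1}$-close to $K_s$ on $P_4$. Let $\omega$ be a smooth function, fixed beforehand, that vanishes near $P_3$ and equals $1$ outside $P_4$. Approximating $\omega(K_s-K_s')$ by Lemma~\ref{lem:dense}, in the open set $\operatorname{int}Y\setminus P_3$, proves the claim.

\emph{Gluing.} Apply \eqref{eq:trotter} to the sums from the claim. We obtain local words $k$, supported in $Y$ and arbitrarily $C^r$-close to $\kappa_1$. The $\kappa_s$-trajectories starting in $P_2\cap Y$ stay in a compact subset of $\operatorname{int}P_3$. For a fine enough approximation, the trajectories of the factors of $k$ then stay in $P_3$, where each factor preserves $f$. Hence $f\circ k=f$ on $P_2$, exactly. Also $k^{-1}(P_1)\subset\operatorname{int}P_2$, so $f\circ k^{-1}=f$ near $P_1$. Define
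\[
\hat f=\zeta f+(1-\zeta)\,f\circ k^{-1},\qquad \zeta=\beta(q_1-19/2).
\]
By \eqref{eq:conj}, $\hat f$ is arbitrarily $C^r$-close to $f+h$. Suppose $\hat f(x)\in I$. If $|q_1-10|>1/2$, then $\hat f$ equals $f$ or $f\circ k^{-1}$ near $x$, and both are $I$-flat. Otherwise $x\in P_1$, and $\hat f=f$ near $x$. So $\hat f$ is $I$-flat.
\end{proof}

\begin{lemma}\label{lem:deform}
Let $f_s$, $s\in[0,1]$, be a smooth path of functions that is independent of $s$ outside a compact set. Suppose that $f_s$ has no critical point on $f_s^{-1}(I)$. If $f_0$ is $I$-flat, then $f_1\in\mathcal F$.
\end{lemma}
\begin{proof}
Fix $s_0$. If $f_{s_0}(x_0)\notin I$, then $f_{s_0}$ stays away from $I$ near $x_0$. If $f_{s_0}(x_0)\in I$, there are a symplectic matrix $A$ and a small $\lambda>0$ such that
\[
\lambda^{-1}\bigl(f_{s_0}(x_0+\lambda Ax)-f_{s_0}(x_0)\bigr)
\]
is $\delta_0/2$-close to $p_1$ in $C^2(B_{40})$. This normalization preserves flatness and replaces $I$ by another interval. Cover the compact set by finitely many neighborhoods of the first kind and interiors of sets $x_0+\lambda AB_1$. Let $(\rho_l)$ be a subordinate partition of unity.

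For $s,s'$ near $s_0$, pass from $f_s$ to $f_{s'}$ by adding the small functions $h_l=\rho_l(f_{s'}-f_s)$ one at a time. Suppose that an intermediate function $f$ is the limit of $I$-flat functions $f^n$. For large $n$ we have $f^n+h_l\in\mathcal F$. For a neighborhood of the first kind this function is itself $I$-flat, and otherwise Lemma~\ref{lem:box} applies. Hence $f+h_l\in\mathcal F$. So $f_s\in\mathcal F$ implies $f_{s'}\in\mathcal F$, and the set $\{s:f_s\in\mathcal F\}$ is open and closed.
\end{proof}

\subsection*{Step 4: A flat model for every closed hypersurface}
\begin{proposition}\label{prop:flat}
The following statements hold for every $d\ge1$.
\begin{enumerate}
\item[$(\mathrm M_d)$] Every smooth closed connected hypersurface of $\R^{2d}$ is isotopic to the zero set of a smooth function $F$ that is flat at its zeros and bounded away from zero at infinity.
\item[$(\mathrm A_d)$] If $\B$ is a regular band of $H\in C^r(\R^{2d})$, then $H$ can be approximated in $C^r(\B)$ by smooth functions that are flat on $\B$.
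\end{enumerate}
\end{proposition}

For the induction we write $x=(y,x')$, with $y=(q_d,p_d)$ and $x'\in\R^{2d-2}$. The idea is to deform the hypersurface until it depends on $x'$, near each point, through at most one function $u(x')$. The induction hypothesis makes $u$ flat, and what remains is a problem about one-parameter families of planar curves. We need a lemma for each of these two parts.

Call a smooth function a \emph{defining function} if $0$ is a regular value and it is a positive constant outside a compact set. A \emph{staircase} on $\R\times\R^n$ is a sum $\sum_{j\in\mathbb Z}\rho_j(t)g_j(z)$ with these properties:
\begin{itemize}
\item The $\rho_j$ form a smooth partition of unity, and only consecutive supports meet. Each $\rho_j$ takes the value $1$, and $\rho_j'\neq0$ where $0<\rho_j<1$.
\item The $g_j$ are defining functions, and all but finitely many equal $1$. Consecutive ones have no common zero.
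\end{itemize}
A staircase has $0$ as a regular value. Indeed, at a zero where $\rho_j=1$, the $z$-gradient is $\nabla g_j\ne0$. At any other zero, the $t$-derivative is $\rho_{j+1}'(g_{j+1}-g_j)\ne0$. This argument also shows that deforming the $g_j$ moves the zero set by an isotopy, provided their zero sets stay regular, bounded and consecutively disjoint.

\begin{lemma}\label{lem:stairs}
Let $F$ be a defining function on $\R\times\R^n$, and let $\nu>0$. Then $F$ is joined to a staircase by a path of functions whose zero sets are regular and lie within $\nu$ of $F^{-1}(0)$. The supports of the $\rho_j$ can be taken shorter than $\nu$.
\end{lemma}
\begin{proof}
After a small perturbation, $t$ is a Morse function on $F^{-1}(0)$ with distinct critical values. Near each critical point $(t_*,z_*)$, the function $F(t,\cdot)$ has a unique nondegenerate critical point. Its critical value $v(t)$ satisfies $v(t_*)=0$ and $v'(t_*)=\partial_tF(t_*,z_*)\ne0$.

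Take a grid $(t_j)$ of mesh $\delta$ that avoids the values $t_*$, and take $\rho_j$ supported in $(t_{j-1},t_{j+1})$. Put $g_j=F(t_j,\cdot)+c_j$. Here $|c_j|$ is close to $\Lambda\delta$ for even $j$ and to $2\Lambda\delta$ for odd $j$, and $0$ is a regular value of $g_j$. For $t_j$ in a fixed neighborhood of a value $t_*$, we give $c_j$ the sign of $v(t_j)$. We choose $\Lambda$ large and then $\delta$ small. Then $g_{j+1}-g_j$ has everywhere the sign of $c_{j+1}-c_j$, so $g_j$ and $g_{j+1}$ have no common zero.

With $c(t)=\sum_j\rho_j(t)c_j$, the linear path from $F$ to $\sum_j\rho_jg_j$ has the form
\[
F+\tau c+\tau E,\qquad |E|+|\nabla_zE|\le C\delta,\qquad \tau\in[0,1],
\]
with $C$ independent of $\Lambda$. Its zeros approach $F^{-1}(0)$ as $\delta\to0$, and they are regular for $\tau=0,1$. Suppose that it has a singular zero with $0<\tau<1$. There $|F|=O(\Lambda\delta)$ and $|\nabla_zF|\le C\tau\delta$, so the point is near some $(t_*,z_*)$. By nondegeneracy, $|v(t)+\tau c(t)|\le C'\tau\delta$, with $C'$ independent of $\Lambda$.

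Outside the grid interval containing $t_*$, the numbers $v(t)$ and $c(t)$ have the same sign, and $|c(t)|\ge\Lambda\delta/2$. This is a contradiction for $\Lambda>2C'$. Inside that interval, $g_{j+1}-g_j$ has the sign of $\partial_tF$, so the $t$-derivative
\[
(1-\tau)\partial_tF+\tau\rho'_{j+1}(g_{j+1}-g_j)
\]
does not vanish. Hence the path has no singular zero. Finally, deform each positive $g_j$ linearly to $1$, which moves zeros by at most $\delta$.
\end{proof}

A planar function is \emph{hyperbolic at $y$} if near $y$ it equals $(qp)\circ g+c$, where $c$ is a constant and $g$ is a planar word with $g(y)\neq0$. Let $Q\subset\R^2$ be open. A \emph{movie} is a smooth function $G:Q\times[-1,1]\to\R$ with regular value $0$, such that $\partial_sG$ has compact support in $Q\times(-1,1)$. It is \emph{good} if $G(\cdot,\pm1)$ are hyperbolic at their zeros, and $G(y,u(x'))$ is flat at its zeros whenever $u$ is flat.

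An \emph{allowed isotopy} is an isotopy $\Xi_\tau$ of $Q\times[-1,1]$, starting at the identity, with three properties. It is supported over a compact subset of $Q$, it is the identity near $s=-1$, and it has the form $(\Theta_\tau(y),s)$ near $s=1$.

\begin{lemma}\label{lem:movie}
Let $d\ge2$, and let $G$ be a movie such that $G(\cdot,-1)$ is hyperbolic at its zeros. There are a good movie $G'$ with $G'(\cdot,-1)=G(\cdot,-1)$, and an allowed isotopy, such that $G'$ and $G\circ\Xi_1$ have the same zero set.
\end{lemma}
We postpone the proof to Appendix~\ref{app:movie}.

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
For large $c$, the function $v_0-c$ from Step 1 is flat at its zeros, which form a circle. All embedded planar circles are isotopic, so $(\mathrm M_1)$ holds.

\emph{$(\mathrm M_d)$ implies $(\mathrm A_d)$.} After enlarging the band and approximating $H$, we may assume that $H$ is smooth and that $I=H(\B)$ has a midpoint $E$ in its interior. Apply $(\mathrm M_d)$ to $\B\cap H^{-1}(E)$. For large $\lambda$, the function $f_0=E\pm\lambda F$ is $I$-flat, and $f_0^{-1}(I)$ is a tubular neighborhood of $F^{-1}(0)$. Choose the sign so that the coorientations match. By uniqueness of tubular neighborhoods, there is a compactly supported isotopy $\Psi_s$ with $f_0\circ\Psi_1=H$ on $\B$. Lemma~\ref{lem:deform}, applied to $f_0\circ\Psi_s$, gives $I$-flat approximations. The sufficiently close ones are flat on the original, smaller band.

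\emph{$(\mathrm A_{d-1})$ implies $(\mathrm M_d)$.} Start with a defining function of the hypersurface. Apply Lemma~\ref{lem:stairs} with $t=p_d$. Then apply it to each resulting $g_j$ with $t=q_d$, and with $\nu$ much smaller than the distances between the zero sets of consecutive $g_j$. We obtain an isotopic hypersurface defined by
\[
F(y,x')=\sum_\alpha\rho_\alpha(y)g_\alpha(x'),\qquad \sum_\alpha\rho_\alpha=1 .
\]
If $\alpha\neq\alpha'$ and the supports of $\rho_\alpha,\rho_{\alpha'}$ meet, then $g_\alpha,g_{\alpha'}$ have no common zero. For indices coming from the same $g_j$, this is part of the definition of a staircase. For consecutive $g_j$, a common zero would put their zero sets within $4\nu$ of each other.

By $(\mathrm A_{d-1})$ and a cutoff, a $C^1$-small change makes each $g_\alpha$ flat near its zeros. Next replace $g_\alpha$ by $\vartheta(\lambda g_\alpha)$, with $\lambda$ large. Here $\vartheta$ is smooth, odd and nondecreasing, $\vartheta'(0)>0$, and $\vartheta=1$ on $[1/2,\infty)$. This multiplies $g_\alpha$ by a positive function, and so moves the zero sets of the inner staircases by at most $2\nu$. Neither change affects the isotopy class.

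List the components of all the sets $\{|\lambda g_\alpha|\le1\}$ as $N_1,N_2,\dots$. Each is a thin collar of a closed connected hypersurface. Let $D_j$ be the union of $N_j$ and the region it encloses, and order the list by decreasing volume of $D_j$. On $N_j$ let $u_j=\pm\lambda g_\alpha$, with the sign that makes it increase inwards. It is flat on $N_j$. Extend it by $1$ on $D_j\setminus N_j$ and by $-1$ outside $D_j$. Let $Q_j$ be a small open neighborhood of the support of the corresponding $\rho_\alpha$. Then
\begin{equation}\label{eq:tower}
F=1+\sum_j\Delta_j\bigl(y,u_j(x')\bigr),
\end{equation}
with $\Delta_j(y,s)=\pm\rho_\alpha(y)(1+\vartheta(s))$. From now on we use only that $\Delta_j(\cdot,-1)=0$, that $\partial_s\Delta_j$ has compact support in $Q_j\times(-1,1)$, and that
\begin{equation}\label{eq:order}
(Q_j\times N_j)\cap(Q_k\times D_k)=\emptyset\qquad\text{for }j<k .
\end{equation}
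To see \eqref{eq:order}, note that $N_j$ and $N_k$ are disjoint if $Q_j$ meets $Q_k$. The ordering then prevents $N_j$ from lying inside $D_k$.

Let $F_j$ be the $j$-th partial sum in \eqref{eq:tower}, with $F_0=1$. We deform the terms in order, keeping the zero set of $F$ regular. The aim of stage $j$ is that $F_j$ be flat at its zeros, and be locally a hyperbolic function of $y$ at those zeros that lie outside $\bigcup_{i\le j}Q_i\times N_i$.

Assume this holds for $j-1$. By \eqref{eq:order}, $F_{j-1}$ equals a function $h(y)$ on $Q_j\times D_j$, and $h$ is hyperbolic at its zeros. On $Q_j\times N_j$ the later terms vanish, so $F=G(y,u_j)$ there, for the movie $G=h+\Delta_j$. Apply Lemma~\ref{lem:movie}. Deform $G$ through $G\circ\Xi_\tau$, and then linearly to $G'$, which is a positive multiple of $G\circ\Xi_1$. This gives a path of movies $G^\tau$ with
\[
G^\tau(\cdot,-1)=h,\qquad G^\tau(y,1)=\mu_\tau(y)\,G(\Theta_\tau(y),1).
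\]
Here $\mu_\tau>0$, and both $\mu_\tau-1$ and the diffeomorphism $\Theta_\tau$ have compact support in $Q_j$. Replace $\Delta_j$ by $G^\tau-h$. For every $k>j$ with $D_k\subset D_j\setminus N_j$, replace $\Delta_k(y,s)$ by $\mu_\tau(y)\Delta_k(\Theta_\tau(y),s)$, and $Q_k$ by $\Theta_\tau^{-1}(Q_k)$.

Put $Z=Q_j\times(D_j\setminus N_j)$. Since $D_k$ is connected, \eqref{eq:order} shows that every $k>j$ for which $Q_k\times D_k$ meets $Z$ is among the modified indices. The new function is therefore
\[
G^\tau(y,u_j)\ \text{ on }Q_j\times N_j,\qquad
\mu_\tau(y)F(\Theta_\tau(y),x')\ \text{ on }Z,\qquad F\ \text{ elsewhere}.
\]
Its zero set is regular for every $\tau$. Condition \eqref{eq:order} persists: the later sets are all moved by the same bijection of $Z$, and the sets $Q_i\times N_i$ with $i\le j$ miss $Z$. At the end of the path, $F_j$ equals $G'(y,u_j)$ on $Q_j\times D_j$, and equals $F_{j-1}$ near all other points. Since $G'$ is good, stage $j$ is complete. The last stage gives $(\mathrm M_d)$.
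\end{proof}

\subsection*{Step 5: Assembling the network}
Multiply $H$ by a cutoff in $x$ that equals $1$ near $\B$ and near the trajectories from $\Omega$. We may then assume that $H$ is compactly supported in $x$.

Consider one of the bands, with energy interval $I$. Let $I_j$ be the closed $j\eta$-neighborhood of $I$, and let $\B_j$ be the corresponding enlarged band. Fix $\eta>0$ so small that $\B_6$ is a regular band on which $H$ is independent of $t$, and that the sets $\B_6$ of different bands are disjoint. Fix a cutoff $\omega$ equal to $1$ on $\B_2$ and supported in $\B_3$. Fix also $\chi\in\A$ with $\chi(z)=z$ on $I_4$ and $\chi=0$ outside $I_5$.

By Proposition~\ref{prop:flat}, there is a function $f$ that is flat on $\B_6$ and arbitrarily $C^r$-close to $H$ there. Set
\[
\widetilde H=\chi\circ f\ \text{ on }\B_6,\qquad\widetilde H=0\ \text{ elsewhere},\qquad
\widetilde\B=\B_6\cap f^{-1}(I_1).
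\]
Then $\widetilde H$ is solvable and equals $f$ on $\B_3$. The set $\widetilde\B\subset\operatorname{int}\B_2$ is a neighborhood of the band, and is invariant under the flow of $\widetilde H$. For several bands, add the functions and take the union of the sets.

The Hamiltonian
\[
\widetilde H+(1-\omega)(H-\widetilde H)=H+\omega(f-H)
\]
is arbitrarily $C^r$-close to $H$. Approximate $(1-\omega)(H-\widetilde H)$ by Lemma~\ref{lem:dense}, with $U=\R^{2d}\setminus\widetilde\B$. We obtain a sum \eqref{eq:sum} close to $H$ in which $K^0=\widetilde H$, $c_0=1$, and all other terms vanish near $\widetilde\B$. For large $N$, the product $\Pi_N(t)$ is $\varepsilon/2$-close to $\phi_{H,t}$ in $C^{r-1}(\Omega)$. On $\widetilde\B$ only the factors with $j=0$ act, so $\Pi_N(t)=\phi_{\widetilde H,t}$ there.

Choose a ball $B_R$ whose interior contains $\Omega$, $\widetilde\B$ and all the supports. Every factor in \eqref{eq:trotter} preserves it. For $N$ large, the times in \eqref{eq:trotter} are small enough for Lemma~\ref{lem:exact}, which provides a composition $W_j$ for each $K^j$. With $2\delta<\min\{\varepsilon,\Delta t\}$, put
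\[
\lambda(t)=\beta(t/\delta),\qquad a(t)=t\,\beta(t/\delta-1),
\]
and define
\[
\bar\psi_t=\prod_{n=0}^{N-1}\prod_jW_j\Bigl(\tfrac{a(t)}N\,c_j\bigl(\tfrac{na(t)}N\bigr),\ \lambda(t)\Bigr).
\]
For $t\le\delta$ we have $a(t)=0$, and for $t\geq\delta$ we have $\lambda(t)=1$. In both cases $\bar\psi_t=\Pi_N(a(t))$ on $B_R$. This gives (ii). Since $|a(t)-t|\le2\delta$, it also gives (i) for small $\delta$.

Every potential in $\bar\psi_t$ belongs to $\A$ as a function of time and space, and vanishes at $t=0$. By Lemma~\ref{lem:class}, we can replace these potentials by MLPs without changing $\bar\psi_t$ on $B_R$ for $t\in[0,\Delta t]$. The result is the required \SF{}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:movie}}\label{app:movie}
Here $(q,p)$ denotes the planar variable $y$. The shears $p\mapsto p+c/q$, near points with $q\ne0$, and $q\mapsto q+c/p$, near points with $p\neq0$, change $qp$ by a constant. Together they can take any nonzero point to any other. Hence, in the definition of a hyperbolic function, $g(y)$ can be any prescribed nonzero point. A quarter turn shows that $-h$ is hyperbolic whenever $h$ is.

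The next lemma is the reason for the exponential and logarithmic pieces of the activation.

\begin{lemma}\label{lem:forms}
Let $d\ge2$, let $u(x')$ be flat, let $\alpha\ne0$, and let $A,\chi\in\A$. Then:
\begin{enumerate}
\item[(a)] $qp+\alpha u$ is flat, also where $q=p=0$;
\item[(b)] $qp+q\,\partial_qA(q,u)$ is flat where $q\neq0$, and in particular so is $qp+\chi(u)$;
\item[(c)] $\chi(qp)+\alpha u$ is flat where $q\neq0$.
\end{enumerate}
Consequently, a hyperbolic function of $y$ is flat as a function on $\R^{2d}$.
\end{lemma}
\begin{proof}
We may assume that $u=p_1$, and we write $\theta=q_1$. The time-one map of $-c\,\theta qp$ is
\[
E_c(q,p,\theta,u)=(e^{-c\theta}q,\ e^{c\theta}p,\ \theta,\ u+c\,qp).
\]
We claim that it is a word. For $\lambda\neq0$,
\[
\begin{pmatrix}\lambda&0\\0&\lambda^{-1}\end{pmatrix}=
\begin{pmatrix}1&\lambda\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-\lambda^{-1}&1\end{pmatrix}
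\begin{pmatrix}1&\lambda\\0&1\end{pmatrix}
\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Take $\lambda=e^{-c\theta}$, and realize the triangular factors by the flows of $\lambda p^2/2$ and $\lambda^{-1}q^2/2$. The resulting word has the same $(q,p,\theta)$-components as $E_c$. Both maps are symplectic, so they differ by a shift of $u$ that depends only on $\theta$. This shift is zero, as one sees at $q=p=0$. The claim follows, and $qp+\alpha u=\alpha\,u\circ E_{1/\alpha}$ proves (a).

For the other parts we may assume $q>0$, after a half turn. The time-one map $L$ of $u\log q$ is a local word. It is the cotangent lift of $(q,\theta)\mapsto(q,\theta+\log q)$, while $E_1$ is the cotangent lift of $(q,\theta)\mapsto(e^{-\theta}q,\theta)$. So $L\circ E_1\circ L$ lifts $(q,\theta)\mapsto(e^{-\theta},\log q)$, and its components satisfy
\begin{equation}\label{eq:swap}
\tilde u=qp,\qquad\tilde q\tilde p=-u,\qquad\tilde q>0 .
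\end{equation}
The first identity shows that $qp$ is flat. Composing with the time-one map of $-A(q,u)$ gives (b); for its special case take $A=\chi(u)\log q$. By \eqref{eq:swap}, the function in (c) equals $\chi(\tilde u)-\alpha\tilde q\tilde p$, which is flat by (b).
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\Phi$ be a symplectic embedding of a neighborhood of a compact convex set $X\subset\R^2$. Suppose that $\Phi$ agrees with a word near each of finitely many points of $X$. Then $\Phi$ can be approximated in $C^1(X)$ by local words of $\R^2$ that have the same germs at these points.
\end{lemma}
\begin{proof}
Rescaling about a point of $X$ joins $\Phi$ to an affine map, and hence to the identity, through symplectic embeddings of a convex neighborhood. After a cutoff, $\Phi$ is thus given near $X$ by a compactly supported Hamiltonian flow. Step 1 provides a local word $w$ that is $C^1$-close to it. At each marked point, $w^{-1}\Phi$ is the germ of a word whose $1$-jet is close to that of the identity. It suffices to extend this germ to a word that is $C^1$-close to the identity and supported in a fixed small disc. We place the marked point at the origin.

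First consider a shear $S$ whose potential $V(q)$ is $C^2$-small on $[-1,1]$. Cut $V$ off so that it is supported in $(-1/2,1/2)$. Let $T$ be a fixed shear that translates $q$ by $1$ for $p$ near $0$, and is the identity for $|p|\geq1$. Then $STS^{-1}T^{-1}$ equals $S$ on a fixed neighborhood of the origin, is supported in a fixed disc, and is $C^1$-close to the identity. The same construction applies, at any fixed scale, to a product of boundedly many small shears in fixed linear coordinates.

Now write the germ as $A\circ k$, with $A$ affine and $k$ tangent to the identity at the origin. The map $A$ is such a product, since translations and three linear shears in different directions give local coordinates on the affine symplectic group. Write $k$ as a product of shears fixing the origin, and separate their linear parts, whose product is the identity. Then $k$ is a product of linear conjugates of shears whose potentials vanish to third order. These potentials become $C^2$-small after a sufficiently strong magnification. Localizing them and scaling back completes the proof.
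\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:movie}]
After a small allowed isotopy, $s$ is a Morse function on $G^{-1}(0)$ with distinct critical values. Away from the critical points, the level curves move by an ambient isotopy, which an allowed isotopy can undo. By the Morse lemma, the surface then becomes a succession of elementary changes. Each takes place in a disc $O$ with closure in $Q$, and leaves the curve fixed outside $O$. There are three types:
\begin{itemize}
\item a \emph{death}, where the curve meets $O$ in one circle, which is capped off;
\item a \emph{birth}, which is the reverse;
\item a \emph{saddle}, where the curve meets $O$ in two arcs, which are reconnected across the region $U\subset O$ between them.
\end{itemize}
Up to allowed isotopy, an elementary change is determined by its core. The core is, respectively, the disc bounded by the circle, a point, or a path in $U$ joining the two arcs. In each case it is unique in $O$ up to isotopy.

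Replacing one change by an equivalent one transports the later changes by a planar diffeomorphism, so they remain elementary. It is therefore enough to realize each type by a good movie, starting from any function $h$ that is hyperbolic at its zeros. The movies are then concatenated by affine changes of $s$. Between them we may alter $h$ inside $O$, away from its zeros and without changing its sign, since linear interpolation makes this a good movie. We may also replace $h$ by $-h$.

\emph{Death.} Assume that $h<0$ inside the circle. For small $\eta>0$, it is hyperbolic on the adjacent annulus $\{-\eta\le h\le0\}$. Choose $\chi\in\A$ with $\chi(z)=z$ for $z\ge-\eta/3$. For $z\le-\eta/3$ let it take values in $[-\eta/2,-\eta/3]$, and let it be constant for $z\le-\eta/2$. Replace $h$ by $\chi(h)$ on the annulus, and by that constant further inside.

Now add $m(s)\zeta(y)$. Here $\zeta\geq0$ is a cutoff in $O$ that equals $1$ near the closed disc. The function $m\in\A$ increases from $0$ to $\eta$, is constant near $s=\pm1$, and is affine with positive slope where $\eta/4\le m\le3\eta/4$. The zero set is a cap. Near a zero with $m<\eta/3$, the function is $h+m(u)$, which is flat by Lemma~\ref{lem:forms}(b). Near the other zeros it is $\chi(h)+\alpha u+c$ or $\alpha u+c$. The first is flat by Lemma~\ref{lem:forms}(c), and the second because $u$ is flat.

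\emph{Birth.} We can reverse the preceding movie once we have a circle in $O$ along which some function vanishes and is hyperbolic. Take an oriented circle that is straight near two points $y_1,y_2$. Let $A_i$ be an affine symplectic map that takes $(1,0)$ to $y_i$, and the oriented $q$-axis to the tangent line there.

Parametrize the arc from $y_1$ to $y_2$ by $[1,2]\times\{0\}$. Extend this to a symplectic embedding of a thin rectangle that equals $A_1$ near $(1,0)$ and $A_2\circ\diag(1/2,2)$ near $(2,0)$. To do so, take any extension with these germs and reparametrize the transverse variable so that the Jacobian is one. Lemma~\ref{lem:interp} replaces the embedding by a local word $w$ with the same germs. Do the same for the other arc. The two functions $(qp)\circ w^{-1}$ agree near $y_1$ and $y_2$, because $\diag(1/2,2)$ preserves $qp$. Together they define the required function along a nearby circle.

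\emph{Saddle.} Assume that $h>0$ on $U$, and choose points $y_\pm$ on the two arcs. Take $\delta>0$ with $2\pi\delta^2<\operatorname{area}(U)$. Let $X=[-\delta,\delta]^2$ and $z_\pm=\pm(\delta,-\delta)$. There are words $w_\pm$ with $w_\pm(z_\pm)=y_\pm$ and $h\circ w_\pm=qp+\delta^2$ near $z_\pm$.

Let $D$ be the closed round disc circumscribed about $X$. We have $qp+\delta^2>0$ on $D\setminus\{z_\pm\}$. Since $U$ has larger area than $D$, there is an embedding $\Phi:D\to U\cup\{y_\pm\}$ with the germs $w_\pm$ whose image has the same area as $D$. Moser's theorem, in its version with boundary \cite{moser,banyaga}, states that two area forms of equal total area on a disc are related by a diffeomorphism. Here the difference of the forms vanishes near $z_\pm$, and its primitive in Moser's argument can be chosen to vanish there too. So we may take $\Phi$ symplectic, with the same germs.

Near $z_\pm$ we have $h(\Phi(z))\ge c|z-z_\pm|$ on $X$, for some $c>0$. Lemma~\ref{lem:interp} therefore gives a local word $w$ with the germs $w_\pm$ and with $w(X\setminus\{z_\pm\})\subset U$. We use $w$ as a chart. On a slightly larger square, $h$ is then a positive multiple of $qp+\delta^2$, and equals it near the zeros. After altering $h$ away from its zeros, we may assume that $h=qp+\delta^2$ on $(1+3\nu)X$, for some small $\nu>0$.

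Choose an even smooth function $\omega$ such that
\[
\omega(q)=1\ \text{ for }|q|\le(1+\nu)\delta,\qquad
\omega(q)=0\ \text{ for }|q|\ge(1+2\nu)\delta,\qquad
-\tfrac\nu5\le\omega\le1+\tfrac\nu5,
\]
and such that $\omega(q)/q$ has a primitive in $\A$ for $q\ne0$. To obtain it, start from an ordinary cutoff and patch a polynomial approximation of that primitive over the transition interval. Let $m\in\A$ increase from $0$ to $1$, be constant near $s=\pm1$, and be affine with positive slope near the value $1/2$. Define
\[
G'(q,p,s)=qp+\delta^2-2\delta^2m(s)\,\omega(q)\omega(p)
\]
on $(1+3\nu)X$, and $G'=h$ elsewhere.

At a zero in this square we have $|qp|\le(1+\nu)\delta^2$, so $\min\{|q|,|p|\}<(1+\nu)\delta$. Suppose that $(q,p)\ne0$ and, by symmetry, that $|p|\le|q|$. Then $q\neq0$, and $\omega(p)=1$ nearby. By Lemma~\ref{lem:forms}(b), $G'(y,u)$ is flat at this point. For fixed $s$, a shear in $p$ shows that $G'(\cdot,s)$ is hyperbolic there, and in particular has nonzero gradient.

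The origin is a zero only when $m(s)=1/2$. Near that point, $G'(y,u)=qp+\alpha u+c$ with $\alpha\ne0$, which is flat by Lemma~\ref{lem:forms}(a). Thus $G'$ is good. The function $s$ has exactly one critical point on its zero set. This is a saddle whose core is the segment from $z_-$ to $z_+$, as required.
\end{proof}

\begin{thebibliography}{99}
\bibitem{al} E. Anders\'en and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. \emph{Invent. Math.} 110 (1992), 371--388.
\bibitem{banyaga} A. Banyaga. Formes-volume sur les vari\'et\'es \`a bord. \emph{Enseign. Math.} 20 (1974), 127--131.
\bibitem{benettin} G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.} 74 (1994), 1117--1143.
\bibitem{berger} P. Berger and D. Turaev. Generators of groups of Hamiltonian maps. \emph{Israel J. Math.} 267 (2025), 237--252.
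\bibitem{bip} D. Burago, S. Ivanov and L. Polterovich. Conjugation-invariant norms on groups of geometric origin. \emph{Adv. Stud. Pure Math.} 52 (2008), 221--250.
\bibitem{sympflow} P. Canizares, D. Murari, C.-B. Sch\"onlieb, F. Sherry and Z. Shumaylov. Symplectic neural flows for modeling and discovery. arXiv:2412.16787.
\bibitem{ding} Z. Ding and Z. Shang. Numerical invariant tori of symplectic integrators for integrable Hamiltonian systems. arXiv:1805.03425.
\bibitem{ge} Z. Ge and J. E. Marsden. Lie--Poisson Hamilton--Jacobi theory and Lie--Poisson integrators. \emph{Phys. Lett. A} 133 (1988), 134--139.
\bibitem{hlw} E. Hairer, C. Lubich and G. Wanner. \emph{Geometric Numerical Integration}. Springer, 2nd edition, 2006.
\bibitem{he} A. Q. He. Integrable building blocks for symplectic neural networks: learned-type layers, fiber-preserving layers, and what a single layer can do. arXiv:2610.25023.
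\bibitem{hirsch} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{janik} K. Janik and P. Benner. Time-adaptive SympNets for separable Hamiltonian systems. arXiv:2509.16026.
\bibitem{triangular} P. Jin, Y. Tang and A. Zhu. Unit triangular factorization of the matrix symplectic group. \emph{SIAM J. Matrix Anal. Appl.} 41 (2020), 1630--1650.
\bibitem{sympnets} P. Jin, Z. Zhang, A. Zhu, Y. Tang and G. E. Karniadakis. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. \emph{Neural Networks} 132 (2020), 166--179.
\bibitem{moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120 (1965), 286--294.
\bibitem{tapley} B. K. Tapley. Symplectic neural networks based on dynamical systems. arXiv:2408.09821.
\bibitem{turaev} D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. \emph{Nonlinearity} 16 (2003), 123--135.
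\bibitem{wilson} F. W. Wilson. On the minimal sets of non-singular vector fields. \emph{Ann. of Math.} 84 (1966), 529--536.
\bibitem{xu} B. Xu and T. Yaguchi. CoSynFlow: Conformal symplectic neural flows for cross-system prediction of dissipative Hamiltonian dynamics. arXiv:2608.00571.
\end{thebibliography}

\end{document}
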